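# A Gated Observer with Coupling Gain Linear in the Number of Agents for Data-Driven Cooperative Output Regulation over Unknown Jointly Rooted Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper studies how large the coupling gain $\mu$ must be for cooperative output regulation of $N$ continuous-time followers on an unknown directed network. Let $\alpha\ge0$ be the largest real part of the exosystem's eigenvalues. For a fixed graph rooted at the leader, with nonzero Laplacian entries of modulus in $[\varepsilon_1,\varepsilon_2]$, Ren, Hao, Sun, Wang and Chen showed that $\mu>\alpha N(2\varepsilon_2)^{N-1}/\varepsilon_1^N$ suffices. Here each follower transmits one additional scalar, which is used to switch edges on and off. With this gate, $\mu>\alpha N/\varepsilon_1$ suffices. The graph may vary and be disconnected at every instant, provided that in-degrees are bounded and every set of followers receives an average weight of at least $\varepsilon_1$ from outside over all windows of some fixed length. On this class, no rule that scales the weights by factors in $[0,1]$ admits a smaller gain, even if it is centralized and noncausal. The observer without a gate is also analyzed, under arbitrary switching among rooted graphs with the above entry bounds. Its gain threshold is found exactly for $\varepsilon_2/\varepsilon_1\ge\mathrm e$, and within a factor of 68 otherwise. In the second regime, for $\alpha>0$, switching raises the threshold exponentially in $N$. For exact data, necessary and sufficient conditions for regulation follow.

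***Index Terms*—** Data-driven control, cooperative output regulation, unknown network topology, switching network, distributed observer, coupling gain.

## I. INTRODUCTION

Cooperative output regulation asks a group of followers to track references and reject disturbances generated by an exosystem that only some of them can measure. A distributed observer was used to solve this problem on fixed networks in [1], and on switching networks in [2] for exosystems without exponentially growing modes. When such modes are present, the coupling gain must exceed a level that depends on the graph. Adaptive gains were used in [3] to avoid computing this level on fixed directed graphs.

Data-driven designs remove the need for follower models. The informativity framework of [4] was applied to output synchronization in [5], and internal models were used in [6] to obtain exact regulation from noisy data. Ren, Hao, Sun, Wang and Chen [7] treated the case in which the graph is also unknown. They characterized informative data for a sufficiently large gain $\mu$, and showed in [7, Theorem 3] that

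$$\mu>\alpha N(2\varepsilon_2)^{N-1}/\varepsilon_1^{N}\tag{1}$$

is large enough on a fixed rooted graph. Here $\alpha$ is the growth rate of the exosystem, and $\varepsilon_1,\varepsilon_2$ bound the moduli of the nonzero Laplacian entries.

The closest rate estimate is due to Angeli and Bliman [8]. It is a tight discrete-time bound for graphs that keep a fixed hierarchy of layers. Its continuous-time form already improves (1), as recalled in Proposition 1, but it does not cover a changing hierarchy. Exponential consensus under joint connectivity was proved in [9]. High-gain designs on switching networks were studied in [10], [11], and exponentially unstable dynamics on jointly connected networks in [12]. In discrete time, the observers of [13] exchange a freshness index and copy the estimate of a better informed neighbor. The gate used below borrows that idea, in a setting where the finite gain rules out copying. To the author's knowledge, these works do not determine the smallest gain needed on an unknown switching directed network.

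This paper makes three contributions.

- A distributed gate with one additional scalar state per follower is introduced. On any network with bounded in-degrees and for any gain, it makes the observer uniformly exponentially stable whenever some scaling of the weights by factors in $[0,1]$ does (Theorem 1).
- With this gate, (1) is replaced by the necessary and sufficient condition $\mu>\alpha N/\varepsilon_1$, on the larger class of networks that are rooted on average in the sense of (4) (Theorem 2, the main result). For exact data, all regulating parameters are then characterized (Theorem 3).
- The ungated observer of [7] is analyzed under arbitrary switching among the graphs allowed there. For $\alpha>0$, it needs a gain exponential in $N$, even when all weights are equal. Its fixed-graph threshold survives switching for every $N$ exactly when $\varepsilon_2/\varepsilon_1\ge\mathrm e$. Below this ratio, the threshold is determined within a factor of 68 (Theorem 4).

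Section II collects preliminaries, and Section III states the problems. Section IV contains the results and their proofs. Section V compares the gains numerically, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, so that $\|A\otimes B\|=\|A\|\|B\|$. Inequalities between vectors or matrices are entrywise. The all-ones vector is $\mathbf 1$, $\mathrm{col}$ stacks its arguments, $(a)_+=\max\{a,0\}$, and $\mathrm e$ is Euler's number. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

### B. Graph Theory

Node $0$ is the leader, and $\mathcal F=\{1,\dots,N\}$, $N\ge2$, is the set of followers. Follower $i$ *hears* node $j\ne i$ if $a_{ij}>0$; otherwise $a_{ij}=0$. Sums over $j$ include $j=0$, and $d_i=\sum_ja_{ij}$ is the in-degree. A graph is *rooted* if every follower can be reached from the leader. The follower block $H$ of the Laplacian acts by

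$$(Hz)_i=\sum_ja_{ij}(z_i-z_j),\qquad z_0:=0 .$$

A *network* is a family of bounded measurable weights $a_{ij}(t)\ge0$, $t\geq0$. A *gate* is a family of measurable functions $\theta_{ij}(t)\in[0,1]$. The matrix $H_\theta(t)$ is formed from the weights $\theta_{ij}a_{ij}$. For $\mu>0$, let $\Psi_\theta(t,t_0)$ be the transition matrix of $\dot z=-\mu H_\theta z$.

### C. Comparison Principle

The following facts about positive systems are standard.

**Lemma 1.** For $t\ge t_0$, $\Psi_\theta(t,t_0)\ge0$ and $\|\Psi_\theta(t,t_0)\|=\|\Psi_\theta(t,t_0)\mathbf 1\|\le1$. If $\dot z\le(cI-\mu H_\theta)z+f$ for a constant scalar $c$ and a constant vector $f$, then

$$z(t)\le \mathrm e^{c(t-t_0)}\Psi_\theta(t,t_0)z(t_0)+\int_{t_0}^t\mathrm e^{c(t-\tau)}\Psi_\theta(t,\tau)f\,d\tau .$$

This implication also holds with both inequalities reversed.

*Proof.* The matrix $kI-\mu H_\theta(t)$ is nonnegative for a large constant $k$, so the Peano–Baker series gives $\Psi_\theta\ge0$. Variation of constants gives the comparison. Since $H_\theta\mathbf 1\ge0$, the reversed comparison with $z\equiv\mathbf 1$ gives $\Psi_\theta\mathbf 1\le\mathbf 1$. ∎

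## III. PROBLEM FORMULATION

As in [7], the exosystem and the followers obey

$$\dot v=Sv,\qquad \dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+D_iu_i+F_iv .\tag{2}$$

The matrices $S,E_i,F_i$ are known, and $A_i,B_i,C_i,D_i$ are not. Let $\alpha$ be the largest real part of an eigenvalue of $S$.

*Assumption 1.* Every eigenvalue of $S$ has nonnegative real part.

*Assumption 2.* Exact data matrices $X_i,U_i,Z_i,Y_i$ are available. That is, the true model of follower $i$ belongs to

$$\Sigma_i=\{(A,B,C,D):\ Z_i=AX_i+BU_i,\ \ Y_i=CX_i+DU_i\}.\tag{3}$$

In [7], these four matrices contain orthogonal polynomial coefficients of $x_i$, $u_i$, $\dot x_i-E_iv$ and $e_i-F_iv$, obtained without measuring derivatives. Only (3) is used here.

*Assumption 3.* The network is unknown, but belongs to one of the following classes, where $0<\varepsilon_1\le\varepsilon_2$. Call a graph *admissible* if it is rooted, its nonzero weights are at least $\varepsilon_1$, and all $d_i\le\varepsilon_2$.

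- $\mathcal C_{\rm f}$ consists of the fixed admissible graphs.
- $\mathcal C_{\rm s}$ consists of the networks that are admissible at every time.
- $\mathcal C_T$, for $T>0$, consists of the networks with all $d_i(t)\le\varepsilon_2$ and

$$\frac1T\int_t^{t+T}\sum_{i\in\mathcal I}\sum_{j\notin\mathcal I}a_{ij}(\tau)\,d\tau\ge\varepsilon_1\quad\text{for all }t\ge0\text{ and }\emptyset\ne\mathcal I\subseteq\mathcal F.\tag{4}$$

*Remark 1.* The class $\mathcal C_{\rm f}$ is the one defined by [7, Assumptions 3 and 4], and $\mathcal C_{\rm f}\subset\mathcal C_{\rm s}\subset\mathcal C_T$. No dwell time is imposed. Condition (4) covers the usual joint connectivity [9]: if the edges with $\int_t^{t+T}a_{ij}\ge\delta$ form a rooted graph for every $t$, then (4) holds with $\varepsilon_1=\delta/T$.

The controller is

$$u_i=K_{1i}x_i+K_{2i}\eta_i,\qquad \dot\eta_i=S\eta_i+\mu\sum_j\theta_{ij}a_{ij}(\eta_j-\eta_i),\qquad\eta_0:=v,\tag{5}$$

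with $\mu>0$. A *gate rule* assigns a gate to each network. It may use the whole graph, including its future. The rule $\theta\equiv1$ gives the *standard observer* of [1], [7]. The stacked errors $\tilde\eta_i=\eta_i-v$ have the transition matrix $\Psi_\theta(t,t_0)\otimes\mathrm e^{S(t-t_0)}$.

**Definition 1.** Under a given gate rule, $\mu$ is *stabilizing on a class* $\mathcal C$ if there are $\beta,\delta>0$ such that $\|\Psi_\theta(t,t_0)\otimes\mathrm e^{S(t-t_0)}\|\le\beta\mathrm e^{-\delta(t-t_0)}$ for all networks in $\mathcal C$ and all $t\ge t_0\ge0$.

**Definition 2.** The controller (5) *achieves cooperative output regulation on* $\mathcal C$ if the following hold for all models in $\Sigma_1\times\dots\times\Sigma_N$.

- For $v=0$, the $(x,\eta)$-system is exponentially stable, uniformly in the initial time and in the network.
- For every network in $\mathcal C$ and all $x(0),\eta(0),v(0)$, each $e_i(t)$ tends to zero.

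**Lemma 2.** The gain $\mu$ is stabilizing on $\mathcal C$ if and only if there are $\beta,\delta>0$ such that, throughout $\mathcal C$,

$$\|\Psi_\theta(t,t_0)\|\le\beta\mathrm e^{-(\alpha+\delta)(t-t_0)},\qquad t\ge t_0\ge0.\tag{6}$$

*Proof.* The norm of the Kronecker product factorizes. Moreover, $\|\mathrm e^{St}\|\ge\mathrm e^{\alpha t}$, and $\mathrm e^{-(\alpha+\delta/2)t}\|\mathrm e^{St}\|$ is bounded on $t\ge0$. ∎

**Problem 1.** Construct a distributed gate rule with the largest possible set of stabilizing gains. Determine that set, and all parameters that achieve regulation.

**Problem 2.** Determine how large the gain of the standard observer must be.

## IV. MAIN RESULT

The first subsection solves Problem 1. The second treats Problem 2, and shows that the linear gain cannot be reached without a gate.

### A. Gated observer case

#### 1) The choice of the gate

Each follower integrates and transmits a scalar $w_i$, and sets its gate by comparison with its neighbors:

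$$\begin{aligned}\dot w_i&=\alpha w_i+1-\mu\sum_ja_{ij}(w_i-w_j)_+,\qquad w_i(0)=1,\quad w_0:=0,\\ \theta_{ij}&=1\ \text{ if } w_j<w_i,\qquad\theta_{ij}=0\ \text{ otherwise.}\end{aligned}\tag{7}$$

The number $w_i$ serves as an error bound, and a follower listens only to neighbors with a smaller bound. The equation for $w$ is globally Lipschitz and involves neither $\eta$ nor $\theta$. It therefore has a unique global solution, the gate is measurable, and (5) is a well-posed linear system.

The first theorem shows that no gate rule stabilizes the observer in more cases than (7).

**Theorem 1.** Let Assumption 1 hold, let $\mu>0$, and let $\mathcal C$ be any set of networks with all $d_i(t)\le\varepsilon_2$, possibly a single network. The following are equivalent.

(a) Under some gate rule, $\mu$ is stabilizing on $\mathcal C$.

(b) The solution $w$ of (7) is bounded, uniformly over $t\ge0$ and over $\mathcal C$.

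(c) Under the rule (7), $\mu$ is stabilizing on $\mathcal C$.

*Proof.* Since $(w_i-w_j)_+\ge\theta_{ij}(w_i-w_j)$, every gate $\theta$ satisfies

$$\dot w\le(\alpha I-\mu H_\theta)w+\mathbf 1,\tag{8}$$

with equality for the gate in (7). The equality and Lemma 1 give $w\ge0$. Hence $\dot w_i\ge1-\mu\varepsilon_2w_i$, and so $w_i\ge\underline w:=\min\{1,1/(\mu\varepsilon_2)\}$.

(a)⇒(b): Apply Lemma 1 to (8), using the gate supplied by (a). By (6), $\|w(t)\|\le\beta+\beta/\delta$.

(b)⇒(c): Let $\|w\|\le\bar w$, and let $\theta$ be the gate in (7). Since $\mathbf 1\ge w/\bar w$, equality in (8) gives $\dot w\ge((\alpha+1/\bar w)I-\mu H_\theta)w$. By Lemma 1,

$$\bar w\mathbf 1\ge w(t)\ge\underline w\,\mathrm e^{(\alpha+1/\bar w)(t-t_0)}\Psi_\theta(t,t_0)\mathbf 1 .$$

This is (6) with $\beta=\bar w/\underline w$ and $\delta=1/\bar w$.

(c)⇒(a) is immediate. ∎

#### 2) Unknown network topology

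The boundedness of $w$ depends on the one-sided flow

$$\dot z_i=-\mu\sum_ja_{ij}(z_i-z_j)_+,\qquad z(t_0)=\mathbf 1,\quad z_0:=0.\tag{9}$$

Averaging over a window is accurate only when $\mu\varepsilon_2T$ is small. The next lemma avoids this restriction by using a small power of $z$, which is a subsolution of (9) with a proportionally smaller gain.

**Lemma 3.** For every network in $\mathcal C_T$, every $\nu\in(0,1]$ and every integer $k\ge0$,

$$\|z(t_0+kT)\|\le N^{1/\nu}\mathrm e^{-\gamma_\nu kT},\qquad\gamma_\nu:=\frac{\mu\varepsilon_1}{N(1+\nu\mu\varepsilon_2T)} .$$

*Proof.* Let $\vartheta_{ij}$ be the indicator of $z_j<z_i$. Then $z(t)=\Psi_\vartheta(t,t_0)\mathbf 1\ge0$, so $-\mu\varepsilon_2z_i\le\dot z_i\le0$. Thus each $z_i$, $i\in\mathcal F$, is positive and nonincreasing.

Put $\phi_i=z_i^\nu$ and $\phi_0=0$. Since $(1-u)_+\ge(1-u^\nu)_+$ for $u\ge0$,

$$\dot\phi_i=-\nu\mu\phi_i\sum_ja_{ij}\Big(1-\frac{z_j}{z_i}\Big)_+\le-\nu\mu\sum_ja_{ij}(\phi_i-\phi_j)_+ .\tag{10}$$

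Fix a window $[t_1,t_1+T]$ with $t_1\geq t_0$. Write $p_i=\phi_i(t_1)$, $\Delta_i=p_i-\phi_i(t_1+T)\ge0$ and $\bar a_{ij}=\int_{t_1}^{t_1+T}a_{ij}$. On this window $\phi_i\ge p_i-\Delta_i$ and $\phi_j\le p_j$, so $(\phi_i-\phi_j)_+\ge(p_i-p_j)_+-\Delta_i$. Integrating (10) and using $\sum_j\bar a_{ij}\le\varepsilon_2T$ gives

$$(1+\nu\mu\varepsilon_2T)\Delta_i\ge\nu\mu\sum_j\bar a_{ij}(p_i-p_j)_+ .$$

For $0\le\xi<\|p\|$, the set $\mathcal I_\xi=\{i:p_i>\xi\}$ is a nonempty set of followers. Hence (4) yields

$$\sum_{i\in\mathcal F}\sum_j\bar a_{ij}(p_i-p_j)_+=\int_0^{\|p\|}\sum_{i\in\mathcal I_\xi}\sum_{j\notin\mathcal I_\xi}\bar a_{ij}\,d\xi\ge\varepsilon_1T\|p\|\ge\frac{\varepsilon_1T}N\sum_ip_i .$$

Therefore $\sum_i\Delta_i\ge\nu\gamma_\nu T\sum_ip_i$. Each window thus multiplies $\sum_i\phi_i$ by at most $\mathrm e^{-\nu\gamma_\nu T}$. This sum starts at $N$ and dominates $\|z\|^\nu$, which proves the claim. ∎

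The main theorem gives the exact range of the gain.

**Theorem 2.** Let Assumption 1 hold, and let $\mathcal C$ be $\mathcal C_{\rm s}$ or $\mathcal C_T$ for any $T>0$. Under the rule (7), $\mu$ is stabilizing on $\mathcal C$ if and only if

$$\mu>\frac{\alpha N}{\varepsilon_1}.\tag{11}$$

If (11) fails, then $\mu$ is not stabilizing on $\mathcal C$ under any gate rule. On $\mathcal C_{\rm f}$, both statements hold with (11) replaced by $\mu>\alpha/\varepsilon_1$.

*Proof.* Sufficiency: It is enough to treat $\mathcal C_T$. By (11), $\gamma_\nu>\alpha$ for some $\nu\in(0,1]$. Choose $L=kT$ with $N^{1/\nu}\mathrm e^{(\alpha-\gamma_\nu)L}\le1/2$.

Given $t_0\ge0$, take $z$ from (9), and use in (8) the gate $\vartheta$ from the proof of Lemma 3. Since $\|\Psi_\vartheta(t,t_0)\|=\|z(t)\|$, Lemma 1 gives

$$\|w(t)\|\le\mathrm e^{\alpha L}\|z(t)\|\,\|w(t_0)\|+L\mathrm e^{\alpha L},\qquad t_0\le t\le t_0+L .\tag{12}$$

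By Lemma 3, $\|w(t_0+L)\|\le\frac12\|w(t_0)\|+L\mathrm e^{\alpha L}$. Thus $\|w\|\le1+2L\mathrm e^{\alpha L}$ at all multiples of $L$, and (12) bounds $w$ between them. These bounds do not depend on the network, so Theorem 1 applies.

Necessity: It is enough to treat $\mathcal C_{\rm s}$. Put $g=\mu\varepsilon_1$, and divide time into slots of length $h$. The followers take turns, in cyclic order, at being *active* for one slot. The active follower hears only the leader, all others hear only the active follower, and all these weights equal $\varepsilon_1$. This network belongs to $\mathcal C_{\rm s}$.

Let $\sigma_i(t)$ be the total active time of follower $i$ in $[0,t]$. Then $|\sigma_i-\sigma_j|\le h$ and $\min_i\sigma_i\le t/N$. Define

$$z_i(t)=\exp\big(-g\sigma_i(t)-g^2ht\big),$$

and let $\theta$ be any gate. If $i$ is active, then $\dot z_i\le-gz_i\le-\mu(H_\theta z)_i$. If $j\ne i$ is active, then $z_j\ge\mathrm e^{-gh}z_i\ge(1-gh)z_i$, so

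$$-\mu(H_\theta z)_i=g\theta_{ij}(z_j-z_i)\ge-g^2hz_i=\dot z_i .$$

Lemma 1 now gives

$$\|\Psi_\theta(t,0)\mathbf 1\|\ge\|z(t)\|\ge\mathrm e^{-(g/N+g^2h)t}.\tag{13}$$

If (6) holds, then $\alpha+\delta\le g/N+g^2h$ for every $h>0$. Letting $h\to0$ proves (11).

Fixed graphs: Consider the rule that keeps one spanning tree rooted at the leader and scales its weights to $\varepsilon_1$. Then $H_\theta=\varepsilon_1(I-P)$, with $P^N=0$ and $\|P\|\le1$. Hence

$$\|\Psi_\theta(t_0+t,t_0)\|\le\mathrm e^{-gt}\sum_{k<N}(gt)^k/k!\,.$$

If $g>\alpha$, then (6) holds, and Theorem 1 transfers it to the rule (7). Conversely, let every follower hear only the leader, with weight $\varepsilon_1$. Then $\|\Psi_\theta(t,0)\|\ge\mathrm e^{-gt}$ for every gate, so (6) forces $g>\alpha$. ∎

*Remark 2.* Neither (7) nor (11) uses $\varepsilon_2$ or $T$, although the constants in (6) depend on them. On fixed graphs, $N$ is not needed either. If $\mu<\alpha N/\varepsilon_1$, then (13) shows that one periodic network, with $h$ small, produces an unbounded observer error under every gate.

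#### 3) The cooperative output regulation

Conditions (b) and (c) below are the data conditions of [7, Theorems 1 and 5], and the perturbation argument follows [4]. The proof is included because the network now varies with time.

**Theorem 3.** Let Assumptions 1–3 hold, let $\mathcal C$ be the class in Assumption 3, and fix a gate rule. The controller (5) achieves cooperative output regulation on $\mathcal C$ if and only if the following hold.

(a) The gain $\mu$ is stabilizing on $\mathcal C$. Under (7), this means $\mu>\alpha N/\varepsilon_1$ on $\mathcal C_{\rm s}$ and $\mathcal C_T$, and $\mu>\alpha/\varepsilon_1$ on $\mathcal C_{\rm f}$.

(b) Each $X_i$ has a right inverse $G_i$ such that $Z_iG_i$ is Hurwitz and $K_{1i}=U_iG_i$.

(c) For each $i$, $K_{2i}=(U_i-K_{1i}X_i)M_i$ for some solution $M_i$ of

$$Z_iM_i=X_iM_iS-E_i,\qquad Y_iM_i=-F_i.\tag{14}$$

*Proof.* The index $i$ is omitted.

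Sufficiency: Every model in (3) satisfies $A+BK_1=ZG$. With $\tilde x=x-XMv$, equations (2), (3), (5) and (14) give

$$\dot{\tilde x}=ZG\tilde x+BK_2\tilde\eta,\qquad e=(C+DK_1)\tilde x+DK_2\tilde\eta .$$

This is a Hurwitz system driven by a uniformly exponentially stable one. Both requirements of Definition 2 follow.

Necessity: The first requirement gives (a), and shows that $A+BK_1$ is Hurwitz for every model in (3). Fix one such model. Let $\xi$ be any row vector with $\xi\,\mathrm{col}(X,U)=0$, and put $\omega=\xi\,\mathrm{col}(I,K_1)$. Adding $c\,\omega^T\xi$ to $[A\ \ B]$ preserves (3). Hence $A+BK_1+c\,\omega^T\omega$ has negative trace for all real $c$, which forces $\omega=0$. Thus $\mathrm{col}(I,K_1)=\mathrm{col}(X,U)G$ for some $G$, and (b) follows.

By Assumption 1, the Sylvester equation $\Pi S=(A+BK_1)\Pi+BK_2+E$ has a unique solution. Put $\Gamma=K_1\Pi+K_2$. Along the solution with all $\eta_j=v$ and $x=\Pi v$, the error is $(C\Pi+D\Gamma+F)\mathrm e^{St}v(0)$. It tends to zero for all $v(0)$, so Assumption 1 gives $C\Pi+D\Gamma+F=0$.

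Adding $\mathbf 1\xi$ to $[C\ \ D]$ preserves (3) and does not change $\Pi$ or $\Gamma$. Therefore $\xi\,\mathrm{col}(\Pi,\Gamma)=0$. It follows that $\mathrm{col}(\Pi,\Gamma)=\mathrm{col}(X,U)M$ for some $M$, which gives (c). ∎

**Algorithm 1** (Gated data-driven regulation).

1. Form the data matrices $X_i,U_i,Z_i,Y_i$.
2. Find $G_i$, for example from the matrix inequality in [7, Theorem 2], and set $K_{1i}=U_iG_i$.
3. Solve (14), and set $K_{2i}=(U_i-K_{1i}X_i)M_i$.
4. Choose $\mu>\alpha N/\varepsilon_1$, and run (5) together with (7).

### B. Standard observer case

From now on $\theta\equiv1$, and the subscript $\theta$ is dropped. On $\mathcal C_T$, there may be no stabilizing gain at all.

**Example 1.** Let $N=2$ and $\varepsilon_2\ge3\varepsilon_1$. Activate $a_{10}$, $a_{12}$ and $a_{21}$ one at a time, periodically in this order, each with weight $3\varepsilon_1$ for a duration $T/3$. This network belongs to $\mathcal C_T$.

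Put $\xi=\mathrm e^{-\mu\varepsilon_1T}$. For a nonnegative solution of $\dot z=-\mu Hz$, the second slot ends with $z_1\ge(1-\xi)z_2$. One period therefore multiplies $z_2$ by at least $\xi+(1-\xi)^2\ge3/4$. If $\alpha T\ge\ln(4/3)$, then (6) fails for every $\mu$. Under (7), every $\mu>2\alpha/\varepsilon_1$ is stabilizing.

For $\mathcal C_{\rm f}$ and $\mathcal C_{\rm s}$, divide the weights by $\varepsilon_1$ and rescale time by $\mu\varepsilon_1$. The system becomes $\dot z=-H(t)z$, with nonzero weights at least $1$ and

$$d_i\le r:=\varepsilon_2/\varepsilon_1 .$$

Let $\Lambda_{\rm f}$ and $\Lambda_{\rm s}$ be the suprema of those $\gamma$ for which $\mathrm e^{\gamma t}\|\Psi(t,0)\|$ is bounded uniformly over $t\ge0$ and the respective class. Both classes are invariant under time shifts. By Lemma 2, $\mu$ is stabilizing on $\mathcal C_{\rm f}$, respectively $\mathcal C_{\rm s}$, if and only if

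$$\mu>\frac{\alpha}{\varepsilon_1\Lambda_{\rm f}},\qquad\text{respectively}\qquad\mu>\frac{\alpha}{\varepsilon_1\Lambda_{\rm s}}.\tag{15}$$

The graph with $H=I$ shows that $\Lambda_{\rm s}\le\Lambda_{\rm f}\le1$. When $r<2$, every follower hears exactly one node.

#### 1) Fixed topology

Let $r\ge2$. On $[0,r]$, the function $\lambda(r-\lambda)^N$ increases up to $r/(N+1)$ and then decreases. It equals $r-1$ at the point $r-1>r/(N+1)$. Hence

$$\lambda(r-\lambda)^N=r-1$$

has exactly one root $\lambda_N$ in $(0,r/(N+1))$. With $s=r-\lambda_N>1$,

$$\lambda_N=\frac{r-1}{s^N}=\frac1{1+s+\dots+s^{N-1}},\qquad\frac{r-1}{r^N}<\lambda_N<\mathrm e\,\frac{r-1}{r^N}.\tag{16}$$

The next statement is needed for comparison. For $r\ge2$, it is the continuous-time form of [8, Theorems 3 and 4], where the same polynomial and extremal structure appear.

**Proposition 1.** $\Lambda_{\rm f}=1$ for $1\le r<2$, and $\Lambda_{\rm f}=\lambda_N$ for $r\ge2$.

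*Proof.* Let $\ell_i\in\{1,\dots,N\}$ be the distance from the leader to follower $i$. By Lemma 1, a positive vector $z$ with $Hz\ge\gamma z$ gives $\|\Psi(t,0)\|\le\mathrm e^{-\gamma t}\|z\|/\min_{i\in\mathcal F}z_i$.

For $r<2$ and any $\xi\in(0,1)$, the vector $z_i=\xi^{-\ell_i}$ satisfies $Hz\ge(1-\xi)z$. Thus $\Lambda_{\rm f}=1$.

For $r\ge2$, take $z_i=1-s^{-\ell_i}$. Follower $i$ puts one unit of weight on a node at distance $\ell_i-1$, and its remaining weight is at most $r-1$. Hence

$$(Hz)_i\ge(s-1)s^{-\ell_i}-(r-1)(s^{-\ell_i}-s^{-N})=\lambda_Nz_i .$$

Equality holds in every row for the admissible graph whose only nonzero weights are $a_{i,i-1}=1$ for $i\in\mathcal F$ and $a_{iN}=r-1$ for $i<N$. ∎

#### 2) Switching topology

The vector used above depends on the distances $\ell_i$, so that argument fails under switching. The following theorem shows when its conclusion survives.

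**Theorem 4.** Let $N\ge2$.

(a) If $r\ge\mathrm e$, then $\Lambda_{\rm s}=\Lambda_{\rm f}=\lambda_N$.

(b) Let $1\le r<\mathrm e$. Put $b=1$ if $r<2$, and $b=r$ otherwise. Let $\rho\ge\mathrm e$ solve $\rho\ln\rho-\rho=r-b$, so that $\rho=\mathrm e$ when $r=1$ or $r\ge2$. Then

$$\frac r\rho\,\mathrm e^{-rN/\rho}\le\Lambda_{\rm s}\le\rho^2\,\mathrm e^{-r(N-1)/\rho}.\tag{17}$$

The two bounds differ by a factor less than $68$. For each such $r$, the ratio $\Lambda_{\rm s}/\Lambda_{\rm f}$ tends to zero exponentially in $N$.

*Proof.* Step 1 (a logarithmic potential). Fix a network in $\mathcal C_{\rm s}$, and let $z(t)=\Psi(t,0)\mathbf 1$. By Lemma 1, $z\ge0$ and $\|z\|$ is nonincreasing. For a constant $\kappa\in(0,r]$, define

$$\dot y_0=-\kappa m,\qquad m=y_0-\|z\|,\qquad y_0(0)=2,\qquad y_i=y_0-z_i\quad(i\in\mathcal F).$$

Since $\dot m\ge-\kappa m$ and $m(0)=1$, one has $0<m\le y_i\le y_0$. Moreover,

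$$\dot y_i=-\kappa m+\sum_ja_{ij}(y_j-y_i).$$

Consequently $R_i:=\dot y_i/y_i+r$ satisfies

$$y_iR_i=\sum_ja_{ij}(y_j-m)+(r-d_i)(y_i-m)+(r-\kappa)m,\tag{18}$$

and every term on the right is nonnegative.

Put $\zeta=m/y_0$ and $\Phi=\sum_{i\in\mathcal F}\ln(y_i/y_0)$. Then $\Phi\le0$, $\Phi(0)=-N\ln2$, and

$$\dot\Phi=\sum_{i\in\mathcal F}R_i-Nr+N\kappa\zeta.\tag{19}$$

Suppose that, for constants $\chi,\zeta_*>0$ independent of the network,

$$\dot\Phi\ge\chi(1-\zeta/\zeta_*).\tag{20}$$

Integration gives $\int_0^t\zeta\ge\zeta_*(t-N\ln2/\chi)$. Since $\|\Psi(t,0)\|<y_0(t)=2\exp(-\kappa\int_0^t\zeta)$, inequality (20) implies $\Lambda_{\rm s}\ge\kappa\zeta_*$.

To prove (20) at a given time, choose in the current graph a simple path $0=i_0,i_1,\dots,i_l$ with $y_{i_l}=m$ and $1\le l\le N$.

Step 2 (proof of (a)). First,

$$s\ge(1+1/N)^N.\tag{21}$$

Indeed, (16) and $s>1$ give $\lambda_N<1/2$. Thus $s>2$, and so $\lambda_N<1/(2^N-1)\le1/(N+1)$. Now compare the binomial expansion of $(1+1/N)^N$ termwise with $\sum_k1/k!$. The terms $k=2,3$ alone give

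$$\mathrm e-(1+1/N)^N\ge\frac1N-\frac1{3N^2}\ge\frac1{N+1}.$$

Since $s\ge\mathrm e-\lambda_N$, (21) follows.

Take $\kappa=r-1$. By (18), $R_{i_k}\ge y_{i_{k-1}}/y_{i_k}$, and the product of these $l$ ratios is $1/\zeta$. The arithmetic–geometric mean inequality gives

$$\sum_iR_i+s^{N+1}\zeta\ge(l+1)s^{(N+1)/(l+1)}\ge(N+1)s .$$

The last inequality is equivalent to $s^u\ge1+u$, where $u=(N-l)/(l+1)$. This is trivial for $l=N$. Otherwise $u\ge1/N$, and it follows from (21) because $(1+u)^{1/u}$ is decreasing.

Substituting into (19), with $r=s+\lambda_N$ and $r-1=\lambda_Ns^N$, yields

$$\dot\Phi\ge(s-N\lambda_N)(1-s^N\zeta).$$

Here $s>1>N\lambda_N$. Thus (20) holds with $\zeta_*=s^{-N}$, and $\Lambda_{\rm s}\ge\lambda_N$. Proposition 1 gives the reverse inequality.

Step 3 (lower bound in (b)). Take $\kappa=r$. Let $j=i_{k-1}$ and $i=i_k$ be consecutive nodes of the path, and put $P=y_j/m\ge1$ and $Q=y_i/m\ge1$. The claim is that

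$$R_i\ge\rho\ln\frac{P+\rho-1}{Q+\rho-1}.\tag{22}$$

If $P<Q$, this follows from $R_i\ge0$. If $P\ge Q$, then (18) gives

$$QR_i\ge(P-1)+(r-b)(Q-1).$$

This is immediate for $b=r$. For $b=1$, it follows from $d_i=a_{ij}\ge1$ and $P\ge Q$. Using $r-b=\rho\ln\rho-\rho$,

$$R_i\ge\Big(\frac{P+\rho-1}Q+\rho\ln\rho-\rho\Big)-\frac{\rho\ln\rho}Q\ge\rho\ln\frac{P+\rho-1}Q-\rho\ln\Big(1+\frac{\rho-1}Q\Big).$$

The last step uses two consequences of the concavity of the logarithm: $u+\rho\ln\rho-\rho\ge\rho\ln u$ for $u>0$, and $\ln(1+(\rho-1)/Q)\ge(\ln\rho)/Q$. This proves (22).

Along the path, (22) telescopes to

$$\sum_iR_i\ge\rho\ln\frac{1/\zeta+\rho-1}\rho\ge-\rho\ln(\rho\zeta).$$

With $\zeta_*=\rho^{-1}\mathrm e^{-rN/\rho}$, equation (19) gives $\dot\Phi\ge\rho\ln(\zeta_*/\zeta)\ge\rho(1-\zeta/\zeta_*)$. Hence $\Lambda_{\rm s}\ge r\zeta_*$.

Step 4 (upper bound in (b)). Set

$$n=N-1,\qquad k=\Big\lfloor\frac{rn}{\rho\ln\rho}\Big\rfloor,\qquad\gamma=\rho^{1-k},\qquad\tau=\frac{\ln\rho}{\rho-b}.$$

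Then $k<n$, $\tau>0$ and $\gamma\le\rho^2\mathrm e^{-rn/\rho}$. It suffices to prove $\Lambda_{\rm s}\le\gamma$. If $k\le1$, this follows from $\Lambda_{\rm s}\le1$, so let $k\ge2$.

Let $\varphi$ be the continuous $n\tau$-periodic function with $\varphi(0)=\rho^{-k}$ and $\varphi(k\tau)=1$ whose logarithm is affine on $[0,k\tau]$ and on $[k\tau,n\tau]$. On the first interval, $\dot\varphi=(\rho-b)\varphi$. On the second,

$$\dot\varphi=-\frac{k(\rho-b)}{n-k}\varphi\ge-r\varphi,$$

because $k(\rho-b+r)=k\rho\ln\rho\le rn$.

For $1\le i\le n$, put $\varphi_i(t)=\varphi(t+i\tau)$, and give follower $i$ the *position* $(\lfloor t/\tau\rfloor+i)\bmod n$. Put $\varphi_0=1$ and $\varphi_N=0$. Define a periodic network as follows.

- A follower in position $\ell<k$ hears its *parent* with weight $1$, and follower $N$ with weight $b-1$. The parent is the follower in position $\ell+1$ if $\ell<k-1$, and the leader if $\ell=k-1$.
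- A follower in position $\ell\ge k$ hears only follower $N$, with weight $r$.
- Follower $N$ hears only the follower in position $0$, with weight $1$.

Each of these graphs is rooted and has $d_i\le r$. Since $b-1$ is either zero or at least one, each is admissible.

Every follower satisfies

$$\dot\varphi_i+\gamma(1-\varphi_i)\ge\sum_ja_{ij}(\varphi_j-\varphi_i).\tag{23}$$

To see this, note that $\varphi_i\le1$, and consider the three cases.

- In a position $\ell<k$, the parent $j$ has $\varphi_j\le\rho\varphi_i$. The right side is therefore at most $(\rho-b)\varphi_i=\dot\varphi_i$.
- In a position $\ell\ge k$, the right side is $-r\varphi_i\le\dot\varphi_i$.
- For $i=N$, the right side is at most $\varphi(\tau)=\gamma$.

By (23), the functions $\underline z_i=\mathrm e^{-\gamma t}(1-\varphi_i)$ satisfy $\dot{\underline z}\le-H\underline z$, and $\underline z(0)\le\mathbf 1$. Lemma 1 gives $\|\Psi(t,0)\|\ge\underline z_N(t)=\mathrm e^{-\gamma t}$. Thus $\Lambda_{\rm s}\le\gamma$.

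Step 5 (the remaining claims). Since $0\le r-b<1$, one has $\mathrm e\le\rho<3.6$. The quotient of the bounds in (17) is

$$\rho^3\mathrm e^{r/\rho}/r\le3.6^3\,\mathrm e^{r/\mathrm e}/r\le3.6^3\,\mathrm e^{1/\mathrm e}<68.$$

For $r<2$, $\Lambda_{\rm f}=1$. For $2\le r<\mathrm e$, $\Lambda_{\rm f}>r^{-N}$ and $r/\mathrm e>\ln r$. In both cases, (17) shows that $\Lambda_{\rm s}/\Lambda_{\rm f}$ decays exponentially in $N$. ∎

*Remark 3.* For $r=1$, every admissible graph is a tree with equal weights, and $\mu>\alpha/\varepsilon_1$ suffices on each of them. Switching among these trees raises the threshold of the standard observer to the order of $\alpha\mathrm e^{N/\mathrm e}/\varepsilon_1$. The gate (7) lowers it to $\alpha N/\varepsilon_1$.

## V. NUMERICAL EXAMPLE

The example in [7] has $S=I_2$, $\varepsilon_1=2$, $\varepsilon_2=4$ and $N=4$. Table I evaluates (1), (11), (15) and (17) for these parameters and for two larger networks. The entries are rounded values of the formulas; no simulation is involved.

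**Table I.** Values that $\mu$ has to exceed.

| Observer | Class | Condition | $N=4$ | $N=10$ | $N=20$ |
|---|---|---|---|---|---|
| Standard, bound (1) | $\mathcal C_{\rm f}$ | sufficient | $128$ | $1.31\cdot10^6$ | $2.75\cdot10^{12}$ |
| Standard, Proposition 1 | $\mathcal C_{\rm f}$ | exact | $6.90$ | $509.5$ | $5.24\cdot10^5$ |
| Standard, Theorem 4 | $\mathcal C_{\rm s}$ | sufficient | $12.9$ | $1066$ | $1.68\cdot10^6$ |
| Gated, Theorem 2 | $\mathcal C_{\rm s}$, $\mathcal C_T$ | exact | $2$ | $5$ | $10$ |
| Gated, Theorem 2 | $\mathcal C_{\rm f}$ | exact | $0.5$ | $0.5$ | $0.5$ |

By Theorem 3, the same matrices $K_{1i}$ and $K_{2i}$ serve in every row.

## VI. CONCLUSION

One additional scalar per follower reduces the exponential gain bound (1) to $\mu>\alpha N/\varepsilon_1$, and extends it to networks with bounded in-degrees that are rooted on average in the sense of (4). This threshold is the smallest possible for observers of the form (5). With exact data, it gives necessary and sufficient conditions for cooperative output regulation. For the standard observer under switching among admissible graphs, the threshold is exact when $\varepsilon_2/\varepsilon_1\ge\mathrm e$, but is determined only within a factor of 68 below that ratio. The exact constant in that regime, the effect of a prescribed dwell time, and noisy data are not treated here.
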